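# Learning DNF over the Hypercube with Almost Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Fourier recovery is the basic tool for learning functions on $\mathbb F_2^n$ from queries, and its cost is now known to be linear in the number of coefficients recovered. For its best-known application this does not settle the query complexity. A DNF formula with $s$ terms can spread its spectrum evenly over $s^2$ coefficients. The published polynomial-time algorithms for learning DNF under the uniform distribution make at least $s^2$ queries, although about $s$ queries determine the formula approximately.

We close this gap in the exponent of $s$. For every fixed $\gamma>0$, we learn $s$-term DNF to error $\varepsilon$ in polynomial time from $s^{1+\gamma}\,\mathrm{poly}(1/\varepsilon)\log^2 n$ non-adaptive queries. The algorithm runs subspace hashing inside many small restrictions of the target, and then reuses the same answers under polynomially many reweightings of the cube.

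## 1 Introduction

Let $f:\mathbb F_2^n\to\{0,1\}$ be an OR of $s$ conjunctions. How many values of $f$ must a polynomial-time algorithm read in order to approximate it? Since Jackson (1997) showed that polynomially many suffice, the exponent of $s$ has been reduced to 2. Our main result (Theorem 1) reduces it to $1+\gamma$ for every $\gamma>0$. It cannot be smaller than 1.

We first explain why the exponent 2 is the natural limit of recovering the spectrum.

**Fourier-Sparse Recovery:** Goldreich & Levin (1989) and Kushilevitz & Mansour (1993) showed how to find the large Fourier coefficients of a function from queries. Amrollahi et al. (2019) gave nearly optimal algorithms for functions with $k$ nonzero coefficients. Anonymous (2027), our starting point, recovers such functions exactly from $O(nk)$ non-adaptive queries by restricting them to cosets of random subspaces. That paper motivates the problem by structured functions such as decision trees, and asks how far its method extends beyond exact sparsity.

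**Sparsity versus Description Length:** For structured functions, $k$ can be much larger than the description length. Consider the addressing function $f(a,y)=y_a$, with $d$ address bits and $s=2^d$ data bits. It is an $s$-term DNF and a decision tree of depth $d+1$. It has $s^2$ non-constant Fourier coefficients, each of magnitude $1/(2s)$. Even a sample-optimal algorithm for general sparse spectra therefore gives only a quadratic bound.

**Learning DNF:** Exhaustive search over terms, followed by greedy covering, needs only $\tilde O((s/\varepsilon)\log n)$ examples, but takes time $n^{O(\log(s/\varepsilon))}$ (see Verbeurgt, 1990). Jackson's Harmonic Sieve and its successors run in polynomial time because they look for parities of correlation about $1/s$. Detecting such a correlation takes about $s^2$ samples.

We obtain almost the sample size of the first approach in polynomial time.

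**Theorem 1.** *For every fixed $\gamma\in(0,1]$ there is a non-adaptive randomized algorithm (Algorithm 2) with the following guarantee. Given $s$, $\varepsilon$ and oracle access to an $s$-term DNF $f:\mathbb F_2^n\to\{0,1\}$, it makes*
$$O\big(s^{1+\gamma}\,\varepsilon^{-55}\log^2 n\big)$$
*queries and runs in time $\mathrm{poly}(n,s,1/\varepsilon)$. With probability at least $9/10$ it outputs a circuit $h$ such that $\Pr_x[h(x)\ne f(x)]\le\varepsilon$ for uniform $x$.*

The exponent of $s$ is optimal up to $\gamma$, even among adaptive algorithms with unlimited time. Every function of $\lfloor\log s\rfloor$ variables is an $s$-term DNF. An algorithm making at most $s/4$ queries to a random such function sees at most half of its truth table, so its expected error is at least $1/4$.

Theorem 1 follows from a statement about arbitrary Boolean functions. An *implicant* of $f$ is a conjunction $T$ with $T\le f$.

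**Theorem 2.** *Fix $c\in(0,1/2]$. Let $N$ be a sufficiently large power of two and let $K\ge N^c$ be an integer. Given oracle access to any $f:\mathbb F_2^n\to\{0,1\}$, Algorithm 2 makes $O(NK^{53}\log^2n)$ non-adaptive queries, runs in time $(nK)^{O(1)}$, and outputs a circuit $h$ such that:*

*(a) with probability at least $1-N^{-2}$, $\Pr_x[h=1,\ f=0]=O(1/K)$;*

*(b) for each implicant $T$ of $f$, with probability at least $1-N^{-2}$, $\Pr_x[T=1,\ h=0]\le 1/N$.*

*The hidden constants depend only on $c$.*

**Comparison with the Harmonic Sieve and its successors.** The previous polynomial-time bounds are listed below. The first is quoted from Jackson et al. (2002).

| Work | Queries |
|---|---|
| Bshouty et al. (2004); Klivans & Servedio (2003) | $\tilde O(ns^2/\varepsilon^2)$ |
| Feldman (2007) | $\tilde O(s^4\log^2 n/\varepsilon)$ |
| Feldman (2012), with the parity search of Feldman (2007) | $\tilde O(s^2/\varepsilon^2)\,\mathrm{polylog}\,n$ |
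| This work | $O(s^{1+\gamma}\varepsilon^{-55}\log^2n)$ |

We know of no published polynomial-time algorithm that makes $s^{2-\Omega(1)}$ queries, even adaptively and for constant $\varepsilon$. Our improvement concerns the number of queries as a function of $s$. Our dependence on $\varepsilon$ is worse than in earlier work, and our running time is a large polynomial. The recent preprint arXiv:2612.45248 studies agnostic learning of DNF with queries, which is a different question, and we do not use it.

**Comparison with Kalai–Kanade–Mansour and Feldman.** The plan of covering every implicant while making few false positives is due to Kalai et al. (2012). Feldman (2012) learns a DNF by fitting a bounded function to its Fourier coefficients, with the iteration of Trevisan et al. (2009). We use the same iteration together with a calibration step, as in Hébert-Johnson et al. (2018) and Gopalan et al. (2023).

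The difference lies in what is fitted. We use tests whose correlation with the residual is an $s^{-O(\gamma)}$ fraction of the measure of their own support. Such tests can be estimated from almost linearly many samples. Two ingredients produce them.

1. We split the variables into a constant number of blocks and find the large Fourier coefficients of many restrictions to a single block. If a term correlates with the residual, then so does a test assembled from a constant number of these local frequencies (Lemma 2). This reduces the search over terms to polynomial size.
2. When terms overlap heavily, the part of a term that remains to be learned may be a tiny fraction of it. Using small-set expansion, we construct polynomially many subsets of the cube, called *windows*, in one of which this part is no longer negligible (Lemmas 3 and 4).

Subspace hashing is non-adaptive, so one set of queries serves all the windows.

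**Organization.** Section 2 fixes notation and parameters. Section 3 gives a warm-up algorithm, which suffices when the terms are disjoint. Section 4 constructs the windows and analyzes the main algorithm. Appendix A completes the proofs of Theorems 1 and 2, and Appendix B discusses consequences and open questions.

## 2 Background

Logarithms are to base 2, $n\ge2$, and $\mu$ is the uniform measure. We identify a subset of $\mathbb F_2^n$ with its indicator function, so $G\setminus f$ is the set of points of $G$ at which $f=0$. We identify a frequency $\alpha\in\mathbb F_2^n$ with a subset of $[n]$ and write $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$.

A *term* is a subcube $T=\{x: x_i=z_i\text{ for all }i\in A\}$, and $A=\mathrm{var}(T)$ is its set of variables. The *cells* of $T$ are the $2^{|A|}$ terms with variable set $A$. For $S\subseteq A$, the term $T_S$ keeps only the constraints in $S$. Thus
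$$T_S=2^{-|S|}\sum_{\alpha\subseteq S}\chi_\alpha(z)\chi_\alpha. \tag{1}$$

For $Q\subseteq[n]$, let $\mathbb F_2^Q$ be the subspace of vectors supported in $Q$. Its cosets are the *$Q$-fibers*. We write $\mathsf E_Qu(x)$ for the average of $u$ over the $Q$-fiber of $x$. The operator $\mathsf E_Q$ is self-adjoint. A *$p$-random subset* contains each element independently with probability $p$.

**Fact 1** (Small-Set Expansion Theorem; O'Donnell, 2014, Section 9.5). *Let $S\subseteq\mathbb F_2^m$ have density $\rho>0$. Let $x$ be uniform in $S$ and let $J$ be an independent $p$-random subset of $[m]$. Then*
$$\mathbb E_{x,J}\big[\mathsf E_{[m]\setminus J}S(x)\big]\le\rho^{(1-p)/(1+p)}\le\rho^{1-2p}.$$

**Fact 2** (BCH codes; MacWilliams & Sloane, 1977). *For every $w\ge1$ one can construct $v_1,\dots,v_m\in\mathbb F_2^n$, with $m=O(w\log n)$, such that every $\alpha$ with $|\alpha|\le w$ can be recovered from the bits $\langle\alpha,v_j\rangle$. Construction and recovery take polynomial time.*

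**Parameters.** Let $c$, $N=2^w$ and $K$ be as in Theorem 2. We choose the following constants, which depend only on $c$:

- $p\le c/2$ is a power of $1/2$;
- $\lambda=c/\log(1/p)$ and $r=\lceil2^{4/\lambda}\rceil$;
- $q\ge2r$ is an integer such that the binary entropy of $r/q$ is at most $c$.

Then $N^{2p}\le K$, and a set of size at most $w$ has at most $2^{cw}\le K$ subsets of size at most $rw/q$. We also put
$$\theta=K^{-17},\qquad \xi=K^{-16},\qquad \eta=\xi/(2N).$$
Since $N$ is large, $K$ exceeds any given constant. A probability is *negligible* if it is $e^{-\Omega(K)}$. A union of $K^{O(1)}$ events of negligible probability has negligible probability. Note that $N\le K^{1/c}$.

**Blocks.** At the start, we place each variable independently and uniformly in one of $r$ blocks $P_1,\dots,P_r$. For $S\subseteq[n]$, write $S_b=S\cap P_b$. A term with variable set $A$ is *balanced* if $|A|\le w$ and $|A_b|\le\lambda w$ for every $b$. In that case
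$$2^{|A_b|}\le p^{-|A_b|}\le K. \tag{2}$$
A fixed term with $|A|\le w$ is unbalanced with probability at most $r\cdot2^w r^{-\lambda w}\le rN^{-3}$.

**Averages of known functions.** Averages of a bounded function given by a circuit can be estimated by sampling, with no queries to $f$.

In particular, let $S$ be a set given by a circuit, let $t>0$, and draw $O((n+K)(1+t^{-2}))$ uniform points $y\in\mathbb F_2^Q$. By Hoeffding's inequality and a union bound, the average of $S(x+y)$ over these points is within $t/2$ of $\mathsf E_QS(x)$ for all $x$ at once, except with probability $e^{-n-K}$. Comparing this average with $3t/2$ gives a circuit for a set $\mathrm{Low}(S,Q,t)$ such that
$$\{x\in S:\mathsf E_QS(x)\le t\}\ \subseteq\ \mathrm{Low}(S,Q,t)\ \subseteq\ \{x\in S:\mathsf E_QS(x)\le2t\}. \tag{3}$$
The second inclusion implies that
$$\mathsf E_Q\,\mathrm{Low}(S,Q,t)\le 2t\quad\text{everywhere.} \tag{4}$$

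Our algorithms make $(nK)^{O(1)}$ such estimates, each with failure probability at most $e^{-n-K}$. The probability that any of them fails is negligible. We count it once, in Appendix A, and otherwise treat these estimates as accurate.

## 3 A Warm-Up Algorithm

The algorithm of this section covers all but a $1/K$ fraction of each balanced implicant. We state it relative to a family $\mathcal W$ of subsets of the cube, because Section 4 needs this generality. On a first reading one may take $\mathcal W=\{\mathbb F_2^n\}$.

**Fourier coefficients of the restrictions.** Let $u:\mathbb F_2^n\to[-1,1]$ and let $\alpha\subseteq P_b$ with $1\le|\alpha|\le w$. The number $\mathsf E_{P_b}(u\chi_\alpha)(x)$ is the coefficient of $\alpha$ in the restriction of $u$ to the $P_b$-fiber of $x$. We call $\alpha$ *visible* for $u$ if
$$\Pr_x\big[\,|\mathsf E_{P_b}(u\chi_\alpha)(x)|\ge\theta\,\big]\ge\theta/N.$$

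We find the visible frequencies by the coset sampling and sign comparison used in Anonymous (2027). The noise-tolerant analysis of this procedure goes back to Levin (1993), and the BCH shifts are used as in Feldman (2007).

**Lemma 1.** *There is a randomized procedure, called a* scan, *that evaluates $u$ at $O(NK^{53}\log^2n)$ points chosen independently of $u$. In time $(nK)^{O(1)}$ it outputs a list of sets of size at most $w$. Each fixed visible $\alpha$ is in the list except with probability $e^{-K}$.*

*Proof.* Fix a block $P_b$. Let $v_1,\dots,v_m$ be the vectors of Fact 2 with their coordinates outside $P_b$ set to zero, and let $v_0=0$. Let $\ell$ be least with $2^\ell\ge2(m+1)/\theta^2$.

A *trial* draws a uniform $x\in\mathbb F_2^n$ and a uniform linear map $L:\mathbb F_2^\ell\to\mathbb F_2^{P_b}$. It computes the bucket values
$$a_j(\zeta)=\mathbb E_{y\in\mathbb F_2^\ell}\big[u(x+v_j+Ly)(-1)^{\langle\zeta,y\rangle}\big],\qquad 0\le j\le m,\quad \zeta\in\mathbb F_2^\ell.$$
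For each $\zeta$, it passes the bits $\mathbf 1[a_j(\zeta)a_0(\zeta)<0]$, $1\le j\le m$, to the decoder of Fact 2. It lists the result if this is a set of size at most $w$. The scan performs $2NK/\theta$ independent trials for each block.

Let $\alpha\subseteq P_b$ be visible. With probability at least $\theta/N$, the fiber of $x$ satisfies $|a|\ge\theta$, where $a=\mathsf E_{P_b}(u\chi_\alpha)(x)$. Condition on such a fiber. For $\zeta=L^{\top}\alpha$,
$$\chi_\alpha(x+v_j)\,a_j(\zeta)=\mathbb E_y\big[(u\chi_\alpha)(x+v_j+Ly)\big].$$
For fixed $j$, the points $x+v_j+Ly$ are uniform in the fiber and pairwise independent. The right side therefore has mean $a$ and variance at most $2^{-\ell}$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ it is nonzero and has the sign of $a$ for every $j$. Then $a_j(\zeta)a_0(\zeta)$ has sign $\chi_\alpha(v_j)$, and the decoder returns $\alpha$.

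Each trial thus lists $\alpha$ with probability at least $\theta/(2N)$, and all trials miss it with probability at most $e^{-K}$. The number of evaluations is $O(NK\theta^{-3}m^2)=O(NK^{52}w^2\log^2n)$, and $w=O(\log K)$. □

**From terms to tests.** For $W\subseteq\mathbb F_2^n$, let $W^{(b)}$ be the union of the $P_b$-fibers that meet $W$. We call $W$ a *$\delta$-window* for a term $T$ if
$$\mu\big(W^{(b)}\cap T'\big)\le4K^{12}\delta\qquad\text{for every block }b\text{ and every cell }T'\text{ of }T. \tag{5}$$
For example, the whole cube is a $\mu(T)$-window for $T$.

A *test on $W$* is a function $\phi=\pm\,W\cdot C\cdot\chi_\beta$, where $C$ is a term, $\beta$ is disjoint from $\mathrm{var}(C)$, and $|\mathrm{var}(C)|+|\beta|\le w$. Its *mass* is
$$\nu(\phi)=\mathbb E|\phi|+1/N.$$
The test is *generated* by a family of sets $\mathcal L$ if each of $\mathrm{var}(C)$ and $\beta$ is a union of at most $q$ members of $\mathcal L$. Since $q$ is a constant, a family of polynomial size generates polynomially many tests.

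The next lemma shows that these tests can stand in for all terms. Its greedy step resembles the choice of a fingerprint in the container method (Kleitman & Winston, 1982).

**Lemma 2.** *Let $T$ be a balanced term with variable set $A$, let $\delta\ge1/N$, and let $W$ be a $\delta$-window for $T$. Let $g:\mathbb F_2^n\to[0,1]$. Let $\mathcal L$ be a family closed under taking subsets that contains $\emptyset$ and every subset of any $A_b$ that is visible for $Wf$ or for $Wg$. If*
$$\mathbb E[(f-g)WT]\ge\delta/K^2,$$
*then some test $\phi$ on $W$ generated by $\mathcal L$ satisfies $\mathbb E[(f-g)\phi]\ge4\xi\,\nu(\phi)$.*

*Proof.* Put $u=W(f-g)$, so $|u|\le1$. If $\alpha\subseteq A_b$ is not in $\mathcal L$, it is visible for neither $Wf$ nor $Wg$. Hence
$$\Pr_x\big[\,|\mathsf E_{P_b}(u\chi_\alpha)(x)|\ge2\theta\,\big]\le2\theta/N. \tag{6}$$

*Splitting the term.* Start with $U=\emptyset$. While some member of $\mathcal L$ of size at least $w/q$ is contained in $A\setminus U$, add its elements to $U$. This stops after at most $q$ steps. Let $Z=A\setminus U$. Every member of $\mathcal L$ contained in $Z$ has size less than $w/q$.

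Truncate the expansion (1) of $T_{Z_b}$ to
$$\tau_b=2^{-|Z_b|}\sum_{\beta\subseteq Z_b,\ \beta\in\mathcal L}\chi_\beta(z)\chi_\beta,$$
and let $n_b\ge1$ be the number of summands. Choosing one summand from each block gives a subset of $Z$ of size at most $rw/q$, and different choices give different subsets. Therefore
$$\prod_b n_b\le K,\qquad |\tau_b|\le n_b2^{-|Z_b|}\le1. \tag{7}$$

*The truncation error.* We replace the factors $T_{Z_b}$ by $\tau_b$ one block at a time. Write $Z_{<b}$ and $Z_{>b}$ for the parts of $Z$ in the earlier and the later blocks. Then
$$T-T_U\prod_b\tau_b=\sum_{b=1}^r \Delta_b\,R_b,$$
where
$$\Delta_b=T_{U_b}\,(T_{Z_b}-\tau_b),\qquad R_b=T_{(U\setminus P_b)\cup Z_{>b}}\prod_{b'<b}\tau_{b'}.$$

By (1), $\Delta_b$ is $2^{-|A_b|}$ times a signed sum of the characters $\chi_\alpha$ with $\alpha\subseteq A_b$ and $\alpha\cap Z\notin\mathcal L$. None of these $\alpha$ lies in $\mathcal L$, because $\mathcal L$ is closed under subsets. So (6) applies to each of them.

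The factor $R_b$ does not depend on the variables in $P_b$. By (7), $|R_b|\le\min\{1,\,K2^{-|Z_{<b}|}\}$. Moreover, $R_b$ is supported on a union of $2^{|Z_{<b}|+|A_b|}$ cells of $T$. From (5) and (2) we get
$$\mathbb E\big[W^{(b)}|R_b|\big]\le K\cdot2^{|A_b|}\cdot4K^{12}\delta\le4K^{14}\delta.$$
The function $\mathsf E_{P_b}(u\chi_\alpha)$ is bounded by 1 and vanishes outside $W^{(b)}$. So for each $\alpha$ occurring in $\Delta_b$,
$$\big|\mathbb E[u\chi_\alpha R_b]\big|=\big|\mathbb E[\mathsf E_{P_b}(u\chi_\alpha)\,R_b]\big|\le\frac{2\theta}N+2\theta\cdot4K^{14}\delta\le\frac{10\,\delta}{K^3}.$$
The coefficients of $\Delta_b$ have absolute sum at most 1, so the same bound holds for $|\mathbb E[u\Delta_bR_b]|$. Summing over $b$ and using $K\ge20r$ gives
$$\mathbb E\Big[u\,T_U\prod_b\tau_b\Big]\ge\frac\delta{2K^2}.$$

*Extracting a test.* By (7), $\prod_b\tau_b$ is $2^{-|Z|}$ times a signed sum of at most $K$ characters $\chi_\beta$. Each such $\beta\subseteq Z$ is a union of $r\le q$ members of $\mathcal L$. Hence some test $\phi=\pm WT_U\chi_\beta$ generated by $\mathcal L$ satisfies
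$$\mathbb E[(f-g)\phi]\ge\frac{2^{|Z|}\delta}{2K^3}.$$
The term $T_U$ is a union of $2^{|Z|}$ cells and $W\subseteq W^{(1)}$. By (5) and $1/N\le\delta$, we have $\nu(\phi)\le5K^{12}2^{|Z|}\delta$. The correlation is therefore at least $\nu(\phi)/(10K^{15})$, which is at least $4\xi\nu(\phi)$ for $K\ge40$. □

The algorithm fits a bounded function $g$ to all generated tests, and accepts the points at which $g$ is close to 1.

---

**Algorithm 1: Fitting Inside Windows**

**Input:** oracle access to $f$; a family $\mathcal W$ of $K^{O(1)}$ sets given by circuits.
**Output:** a circuit for a set $G$.

1. Query $f$ at the points of one scan. From these answers, compute the scan list of $Wf$ for every $W\in\mathcal W$.
2. Query $f$ at $M=\Theta(NK^{33}\log n)$ independent uniform points $x_1,\dots,x_M$. Set $g\leftarrow0$.
3. For every $W\in\mathcal W$, scan $Wg$ with fresh randomness. This needs no queries. Let $\mathcal L_W$ consist of $\emptyset$ and all subsets of the sets in the lists of $Wf$ and $Wg$.
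4. For every $W$ and every test $\phi$ on $W$ generated by $\mathcal L_W$, compute to within $\eta$ the *score*
$$\frac1M\sum_{i=1}^M f(x_i)\phi(x_i)-\mathbb E[g\phi]-2\xi\nu(\phi).$$
If some computed score is positive, take one such $\phi$, replace $g$ by $g+\eta\phi$ clipped to $[0,1]$, and go to step 3.
5. Let $G=\{x:g(x)\ge1-1/K\}$. Estimate $\mathbb E[(g-f)G]$ from $K^3$ fresh uniform queries. If the estimate is less than $2/K$, return $G$. Otherwise set $g\leftarrow g-G/K$ and go to step 3.

If step 4 makes more than $\eta^{-2}$ updates, or step 5 makes more than $K^2$, stop and return $\emptyset$.

---

**Theorem 3.** *Algorithm 1 makes $O(NK^{53}\log^2n)$ queries, and they can be drawn without knowing $f$ or $\mathcal W$. Its output has the following properties.*

*(a) Except with negligible probability, $\mu(G\setminus f)\le4/K$.*

*(b) Fix a balanced implicant $T$ of $f$, a number $\delta\ge1/N$, and a $\delta$-window $W\in\mathcal W$ for $T$. Except with negligible probability, $\mu((W\cap T)\setminus G)\le\delta/K$.*

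*Proof.* Step 5 runs at most $K^2+1$ times, so its $O(K^5)$ points can be drawn in advance. Step 1 dominates the number of queries.

*Accuracy of the samples.* For a fixed test $\phi$, the random variable $f\phi$ is bounded by 1 and has variance at most $\nu(\phi)$. By Bernstein's inequality, its empirical mean in step 4 is within $\xi\nu(\phi)$ of $\mathbb E[f\phi]$, except with probability
$$2\exp\big(-M\xi^2\nu(\phi)/4\big)\le2\exp\big(-M\xi^2/(4N)\big).$$
There are at most $2|\mathcal W|(3n+1)^w$ tests in all, whether generated or not. Except with negligible probability, the bound therefore holds for all of them at once, and it does not matter that the algorithm chooses its tests adaptively.

By Hoeffding's inequality, all estimates in step 5 are within $1/K$ of their means, again except with negligible probability. Assume both events.

*Termination.* The potential $\mathbb E(f-g)^2$ starts at no more than 1, and clipping does not increase it. Note that $\xi\nu(\phi)\ge2\eta$ for every test.

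A positive computed score implies $\mathbb E[(f-g)\phi]\ge\xi\nu(\phi)-\eta\ge\eta$. An update in step 4 therefore lowers the potential by at least $2\eta^2-\eta^2=\eta^2$. An update in step 5 has $\mathbb E[(g-f)G]\ge1/K$, so it lowers the potential by at least $K^{-2}$. It also keeps $g$ in $[0,1]$. Neither limit is exceeded, and the algorithm returns in step 5.

*Part (a).* On return, $\mathbb E[(g-f)G]\le3/K$. Since $1-g\le1/K$ on $G$, we get $\mathbb E[(1-f)G]\le4/K$.

*Part (b).* The set $\mathrm{var}(T)$ has at most $N$ subsets, and step 3 runs $K^{O(1)}$ times. By Lemma 1, except with negligible probability, $\mathcal L_W$ satisfies the requirements of Lemma 2 in every iteration.

Suppose the final $g$ had $\mathbb E[(f-g)WT]\ge\delta/K^2$. The test given by Lemma 2 would have score at least $\xi\nu(\phi)\ge2\eta$. Its computed score would be positive, and the algorithm would not have reached step 5. Since $f=1$ on $T$, we conclude that
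$$\mathbb E[(1-g)WT]<\delta/K^2.$$
The integrand is nonnegative, and it exceeds $1/K$ on $(W\cap T)\setminus G$. This proves (b). □

For a DNF with terms $T_1,\dots,T_s$, take $\mathcal W=\{\mathbb F_2^n\}$ and $N\ge s$. With high probability the error of $G$ is at most
$$\frac4K+\frac sN+\frac1K\sum_j\mu(T_j).$$
This is enough when the terms are disjoint, as they are in a decision tree. In general $\sum_j\mu(T_j)$ can be a fixed power of $s$. For the majority function written with its minimal terms, it is $s^{1/2-o(1)}$.

## 4 The Main Algorithm

To handle overlapping terms, we must reduce the uncovered part of each term to measure $1/N$, however large the term is. We keep a set $D$ of undecided points and shrink it in a constant number of rounds.

Running Algorithm 1 with the single set $D$ does not work. After one round $D$ is sparse inside $T$, but it may still be dense in the other cells of $T$. Then (5) fails at the scale $\delta=\mu(D\cap T)$. We would like to delete the dense cells, but we do not know the variables of $T$.

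Instead we guess a set $J$ that contains $\mathrm{var}(T)$ and a small constant fraction of the other variables. As in color-coding (Alon et al., 1995), polynomially many random guesses suffice. We then keep those assignments to $J$ under which $D$ is sparse. This makes every cell sparse. By Fact 1, fixing the additional variables of $J$ raises the density of $D$ inside $T$ only slightly, so almost all of $D\cap T$ survives.

One difficulty remains. Condition (5) counts whole fibers, so a window must avoid fibers that it would occupy thinly. The points of $D\cap T$ lost in this way mostly lie in a set $X$ of small total measure, and we simply label $X$ positive. Restrictions at a constant rate were also combined with hypercontractivity by Lovett et al. (2020), for the purpose of compressing DNFs.

---

**Algorithm 2: Covering All Implicants**

**Input:** oracle access to $f$; parameters $c,N,K$.
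**Output:** a circuit $h$.

Draw the blocks $P_1,\dots,P_r$ and set $D\leftarrow\mathbb F_2^n$. Repeat the following $\lceil2/c\rceil$ times, with fresh randomness.

1. For each $b$, draw a list $\mathcal J_b$ of $K^2$ independent $p$-random subsets of $P_b$. Let $\mathcal J$ consist of all unions of one set from each list.
2. Let
$$X=\bigcup_{b}\ \bigcup_{I\in\mathcal J_b}\mathrm{Low}(D,\ P_b\setminus I,\ K^{-3}).$$
3. For each $J\in\mathcal J$ and each $\sigma\in\{1,\frac12,\frac14,\dots,\frac1N\}$, let
$$B_{J,\sigma}=\mathrm{Low}(D,\ [n]\setminus J,\ K^2\sigma),\qquad W_{J,\sigma}=B_{J,\sigma}\setminus\bigcup_b\mathrm{Low}(B_{J,\sigma},\ P_b,\ K^{-10}).$$
4. Run Algorithm 1 on the family of all the sets $W_{J,\sigma}$, and let $G$ be its output.
5. Set $D\leftarrow D\setminus(X\cup G)$.

Return $h=1-D$.

---

### 4.1 Analysis of Algorithm 2

We first show that every guess containing the variables of $T$ gives a window (Lemma 3). We then show that one of these windows, together with $X$, contains almost all undecided points of $T$ (Lemma 4). Theorem 3 then yields a polynomial decrease in each round.

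**Setup.** Fix the blocks, a round, and the set $D$ at the start of that round. Fix a balanced implicant $T$ with variable set $A$, and suppose that
$$\delta:=\mu(D\cap T)\ge1/N.$$
Let $\rho=\delta/\mu(T)$ be the density of $D$ in $T$, so $1/N\le\rho\le1$. Let $\sigma$ be the power of two with $\rho\le\sigma<2\rho$. It is one of the values tried in step 3. We abbreviate $B_J=B_{J,\sigma}$ and $W_J=W_{J,\sigma}$.

**Step 1: a correct guess gives a window.**

**Lemma 3.** *If $J\in\mathcal J$ contains $A$, then $W_J$ is a $\delta$-window for $T$.*

*Proof.* By (3), $B_J$ has density more than $K^{-10}$ in every $P_b$-fiber that meets $W_J$. Thus $W_J^{(b)}\le K^{10}\,\mathsf E_{P_b}B_J$ pointwise.

Let $T'$ be a cell of $T$ and put $\psi=\mathsf E_{P_b}T'$. This function is nonnegative, has mean $\mu(T)$, and depends only on the variables in $A\subseteq J$. Using self-adjointness twice and then (4),
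$$\mu\big(W_J^{(b)}\cap T'\big)\le K^{10}\,\mathbb E[B_J\psi]=K^{10}\,\mathbb E\big[(\mathsf E_{[n]\setminus J}B_J)\,\psi\big]\le2K^{12}\sigma\,\mu(T)\le4K^{12}\delta.\qquad\square$$

**Step 2: some correct guess keeps almost all undecided points.**

**Lemma 4.** *Except with negligible probability, some $J\in\mathcal J$ contains $A$ and satisfies*
$$\mu\big((D\cap T)\setminus(X\cup W_J)\big)\le(4r+2)\,\delta/K.$$

*Proof.* For each $b$, the term $T$ is a disjoint union of $(P_b\setminus A)$-fibers. Call $x\in T$ *$b$-thin* if $D$ has density at most $K^{-8}$ in the $(P_b\setminus A)$-fiber of $x$. For a set $J\supseteq A$, call $x\in D\cap T$ *bad for $J$* if

(i) $\mathsf E_{[n]\setminus J}D(x)>K^2\rho$, or

(ii) for some $b$, the point $x$ is $b$-thin and $\mathsf E_{P_b\setminus J}D(x)>K^{-3}$.

*Few points are bad for a random guess.* Let $x$ be uniform in $D\cap T$. Independently, let $J$ be the union of $A$ and a $p$-random subset of $[n]\setminus A$. Applying Fact 1 inside the subcube $T$ gives
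$$\mathbb E\big[\mathsf E_{[n]\setminus J}D(x)\big]\le\rho^{1-2p}\le N^{2p}\rho\le K\rho.$$
By Markov's inequality, (i) has probability at most $1/K$.

For (ii), fix $b$ and condition on the $(P_b\setminus A)$-fiber $F$ of $x$. Then $x$ is uniform in $D\cap F$. If $D$ has density at most $K^{-8}$ in $F$, then Fact 1 inside $F$, with $p\le1/4$, gives
$$\mathbb E\big[\mathsf E_{P_b\setminus J}D(x)\ \big|\ F\big]\le(K^{-8})^{1-2p}\le K^{-4}.$$
So each block contributes probability at most $1/K$ to (ii).

In total, $x$ is bad with probability at most $(r+1)/K$. Call $J$ *good* if at most a $2(r+1)/K$ fraction of $D\cap T$ is bad for it. A random $J$ as above is good with probability at least $1/2$.

*The family contains a good guess.* By (2), each member of $\mathcal J_b$ contains $A_b$ with probability at least $1/K$. By the Chernoff bound, except with probability $re^{-K/8}$, every list $\mathcal J_b$ has at least $K/2$ such members. Condition on their positions in the lists.

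For each $i\le\lceil K/2\rceil$, take the union over $b$ of the $i$-th such member of $\mathcal J_b$. These unions belong to $\mathcal J$, are independent, and have the distribution considered above. Except with probability $2^{-K/2}$, one of them is good. Fix such a $J$.

*The remaining losses.* Let $x\in(D\cap T)\setminus(X\cup W_J)$ be a point that is not bad for $J$. Since (i) fails, (3) gives $x\in B_J$. Since $x\notin X$ and $J\cap P_b\in\mathcal J_b$, (3) gives $\mathsf E_{P_b\setminus J}D(x)>K^{-3}$ for every $b$. As (ii) fails, $x$ is not $b$-thin for any $b$. Finally, $x\in B_J\setminus W_J$, so $\mathsf E_{P_b}B_J(x)\le2K^{-10}$ for some $b$.

For this $b$, let $F$ be the $(P_b\setminus A)$-fiber of $x$. By (2), $F$ is at least a $1/K$ fraction of the $P_b$-fiber of $x$. So $B_J$ has density at most $2K^{-9}$ in $F$, while $D$ has density more than $K^{-8}$ there. Hence
$$\mu(B_J\cap F)\le\frac2K\,\mu(D\cap F).$$
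For fixed $b$, the fibers $F$ that arise in this way are disjoint subsets of $T$. The points of $B_J$ in them therefore have measure at most $2\delta/K$. Adding the $r$ blocks and the bad points gives the bound $2r\delta/K+2(r+1)\delta/K$. □

**Step 3: the undecided part of each term shrinks.** Let $J$ be given by Lemma 4. By Lemma 3, $W_J$ is a $\delta$-window for $T$. The family passed to Algorithm 1 has at most $K^{2r}(w+1)=K^{O(1)}$ members. Both this family and $J$ are independent of the randomness of that call. So Theorem 3(b) applies, and except with negligible probability the new undecided set $D'=D\setminus(X\cup G)$ satisfies
$$\mu(D'\cap T)\le\mu\big((D\cap T)\setminus(X\cup W_J)\big)+\mu\big((W_J\cap T)\setminus G\big)\le\frac{(4r+3)\,\delta}{K}\le\frac{\delta}{\sqrt K}. \tag{8}$$

The round also creates few false positives. By (4), each of the $rK^2$ sets forming $X$ has measure at most $2K^{-3}$. Together with Theorem 3(a), this gives, except with negligible probability,
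$$\mu\big((X\cup G)\setminus f\big)\le(2r+4)/K. \tag{9}$$

Since $K\ge N^c$, a constant number of applications of (8) brings $\mu(D\cap T)$ down to $1/N$. It matters that this number is constant, because the circuit for $D'$ calls the circuit for $D$ polynomially many times. Appendix A collects the bounds.

## Appendix

## A Remaining Parts of the Proofs of Theorems 1 and 2

**Success Probability.** The set $\{h=1\}$ is the union of the sets $X\cup G$ over all rounds. By (9),
$$\mu(h\setminus f)\le\lceil2/c\rceil\,(2r+4)/K$$
except with negligible probability. This includes the probability that some estimate of a known function is inaccurate. Since $K\ge N^c$ and $N$ is large, a negligible probability is at most $N^{-2}/2$. This proves Theorem 2(a).

Now fix an implicant $T$. If it has more than $w$ variables, then $\mu(T)<1/N$ and there is nothing to prove. Otherwise it is balanced except with probability $rN^{-3}\le N^{-2}/2$.

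Suppose $T$ is balanced. Condition on any history up to a round that starts with $\mu(D\cap T)\ge1/N$. Inequality (8) then holds in that round except with negligible probability. The set $D$ never grows, so once $\mu(D\cap T)$ is below $1/N$ it stays there. If it is at least $1/N$ at the start of every round, then at the end
$$\mu(D\cap T)\le K^{-\lceil2/c\rceil/2}\le K^{-1/c}\le1/N.$$
A union bound over the rounds proves Theorem 2(b).

**Query Complexity.** Only Algorithm 1 queries $f$, and it is called a constant number of times. The total is $O(NK^{53}\log^2n)$ queries. The query points of each call depend only on the blocks and on that call's own random bits. They can all be drawn before any answer is seen, so Algorithm 2 is non-adaptive.

**Time Complexity.** Suppose $D$ has a circuit of size $S$ at the start of a round. All thresholds are at least $K^{-O(1)}$, so $X$ and the windows have circuits of size $(nK)^{O(1)}S$.

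Each family $\mathcal L_W$ has size $(nK)^{O(1)}$, because every listed set has at most $N$ subsets. It generates at most $2N|\mathcal L_W|^{2q}=(nK)^{O(1)}$ tests. Algorithm 1 performs $K^{O(1)}$ iterations.

The values of $g$ are integer multiples of $\eta$ in $[0,1]$. To evaluate $g(x)$, we replay the updates in order. Each update needs only the current value at $x$ and at most one test evaluated at $x$. So $g$ and $G$ have circuits of size $(nK)^{O(1)}S$, and the round takes time polynomial in $n$, $K$ and $S$.

Each round thus multiplies the circuit size by $(nK)^{O(1)}$. There are constantly many rounds, so the total time is $(nK)^{O(1)}$. This completes the proof of Theorem 2. □

**Proof of Theorem 1.** Take $c=\gamma/53$. Let $N$ be the least power of two that is at least $\max\{10,\,2s/\varepsilon\}$ and is large enough for Theorem 2. Let $K=\lceil C_0N^c/\varepsilon\rceil$, where the constant $C_0\ge1$ makes the bound in Theorem 2(a) at most $\varepsilon/2$.

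Each of the $s$ terms of $f$ is an implicant. Except with probability $(s+1)/N^2\le1/10$, part (a) holds and part (b) holds for all $s$ terms. In that case
$$\Pr_x[h\ne f]\le\varepsilon/2+s/N\le\varepsilon.$$
The number of queries is
$$O\big(N^{1+\gamma}\varepsilon^{-53}\log^2n\big)=O\big(s^{1+\gamma}\varepsilon^{-55}\log^2n\big),$$
and the running time is polynomial in $n$, $s$ and $1/\varepsilon$. □

## B Discussion

### B.1 Consequences

By complementation, Theorem 1 also holds for CNF formulas with $s$ clauses.

Theorem 2 assumes nothing about $f$, so the same queries suffice for one-sided agnostic learning in the sense of Kalai et al. (2012). Let $f$ be arbitrary, and let $f^*\le f$ be an $s$-term DNF of largest measure. Apply the proof of Theorem 1 to the terms of $f^*$. With probability at least $9/10$,
$$\Pr_x[h=1,\ f=0]\le\varepsilon/2,\qquad \Pr_x[h=0,\ f=1]\le\Pr_x[f^*=0,\ f=1]+\varepsilon/2.$$

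### B.2 Extensions

**Dependence on the Error.** We have not optimized the exponent 55. As stated, for small $\gamma$, Theorem 1 improves on the bound $s^2/\varepsilon^2$ by a power of $s$ whenever $\varepsilon\ge s^{-1/60}$. We leave open whether $(s/\varepsilon)^{1+\gamma}\,\mathrm{polylog}\,n$ queries suffice in polynomial time for all $\varepsilon$.

**Running Time.** The degree of our polynomial grows rapidly as $\gamma$ decreases. We do not know whether $s\cdot\mathrm{polylog}(ns)$ queries suffice in polynomial time for constant $\varepsilon$, or whether the time itself can be made almost linear in $s$.

**Beyond Subcubes.** The Harmonic Sieve also learns unions of $s$ affine subspaces of $\mathbb F_2^n$. Our blocks and windows use the coordinates of the cube, and they do not apply to that class. Whether it can be learned in polynomial time from almost linearly many queries remains open.
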